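# The Number of Nominal Problems Needed for Globalized Γ-Robust 0/1-Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In globalized Γ-robust optimization, an adversary may raise up to $\bar\Gamma$ cost coefficients and is charged an uncertainty reserve $f(k)$ for raising $k$ of them. For binary problems and convex $f$, Bärmann, Büsing and Liers proposed a reduction to a number of nominal problems that is exponential in $\bar\Gamma$.

For every reserve of this kind, we determine how many nominal problems a deterministic algorithm must solve in the worst case if it accesses the feasible set only through a nominal solver. Let there be $n\ge\bar\Gamma\ge1$ binary variables with costs of arbitrary sign, and let $f$ be non-decreasing, which is no loss of generality. For convex $f$, the answer is exactly $\lceil (n-t)/2\rceil+1$, where $t$ is the length of the first linear piece of $f$. For non-convex $f$, it is
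$$\bigl(1+O(\rho^2/n)\bigr)\,\frac{\rho^\rho}{2\,\rho!\,(\rho+1)^{\rho+1}}\;n^{\rho+1},$$
where $\rho$ is the last point at which $f$ exceeds its convex envelope. Assuming FPT ≠ W[1], we also characterize the recursively enumerable classes of rational reserves that preserve polynomial solvability of all nominal problems. A second characterization covers minimum spanning trees and shortest paths with non-negative costs.

**Keywords:** Globalized Robust Optimization, Gamma-Uncertainties, Combinatorial Optimization, Oracle Complexity

**Mathematics Subject Classification:** 90C17 - 90C27 - 90C60 - 68Q17

## 1 Motivation

A robust model is particularly useful in combinatorial optimization if it can be solved with the algorithm that is already available for the nominal problem. The Γ-uncertainty sets of Bertsimas and Sim (2003, 2004) have this property. If at most Γ out of $n$ cost coefficients deviate, a robust optimum of a binary problem can be found among the optima of $n+1$ nominal problems. Álvarez-Miranda et al. (2013) reduced this number, and Lee and Kwon (2014) brought it down to $\lceil(n-\Gamma)/2\rceil+1$.

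Such a solution carries no guarantee once more than Γ coefficients deviate. Globalized robustness, due to Ben-Tal et al. (2006, 2017), replaces this sharp boundary by a guarantee that weakens gradually. Bärmann et al. (2019) adapted the idea to Γ-uncertainty. In their model, a scenario with $k\le\bar\Gamma$ deviations is discounted by an *uncertainty reserve* $f(k)$. Their main algorithmic result, Theorem 3.7, states that $(2\bar\Gamma+1)^{\bar\Gamma}$ nominal problems suffice for a binary problem with a convex reserve. This count needs a correction, which we explain in Remark 5.5. Their model also admits non-convex reserves, such as step functions or reserves with a fixed charge, and for these they give a mixed-integer formulation. We know of no later improvement of their reduction, nor of a study of the number of nominal problems for non-convex reserves.

In this paper, we settle that number for all reserves that depend only on the number of deviations. For convex reserves, $\lfloor n/2\rfloor+1$ nominal problems always suffice, whatever the value of $\bar\Gamma$, and we give the exact worst-case number for each reserve. Our main contribution concerns non-convex reserves. After making $f$ non-decreasing, let $\rho$ be the last point at which it lies above its convex envelope. For each fixed $f$, we show that
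$$(1+o(1))\,\frac{\rho^\rho}{2\,\rho!\,(\rho+1)^{\rho+1}}\;n^{\rho+1}$$
calls to a nominal solver are sufficient, and that they are necessary for deterministic algorithms with no other access to the feasible set. Thus both the exponent and the leading constant depend on $f$ only through $\rho$. The algorithm solves a list of problems fixed in advance, whereas the lower bound allows adaptive calls with arbitrary cost vectors.

Several of our tools are borrowed. The convex case combines the threshold argument of Bertsimas and Sim (2003), conjugate duality as used for globalized robustness by Ben-Tal et al. (2017), and the observation of Lee and Kwon (2014) that every second threshold can be skipped. Enumerating the largest items of a solution is a classical device, see Sahni (1975). Lower bounds obtained by hiding feasible points from a linear optimization oracle appear in Lee et al. (2009) and Bruggmann and Zenklusen (2019) and, for robust optimization, in Buchheim (2020). What we add is the role of the convex envelope, a hard instance for every reserve, and an enumeration whose size matches these instances asymptotically.

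Other extensions of the Bertsimas–Sim theorem change the uncertainty set, as in Büsing and D'Andreagiovanni (2012) and Poss (2018), or admit non-linear nominal objectives, as in Adelhütte and Liers (2023). They do not charge the adversary for the number of deviations. Kurtz and van Parys (2026) study a globalized model for regret, which is a different objective.

Section 2 fixes the model and states the main theorem. Sections 3 and 4 prove the upper bounds for convex and arbitrary reserves, and Section 5 proves the lower bounds. Section 6 treats problems whose feasible set is given explicitly, and Section 7 concludes.

## 2 The Oracle Complexity of Globalized Γ-Robustness

Let $\emptyset\ne X\subseteq\{0,1\}^n$ be the feasible set, $c\in\mathbb R^n$ the nominal costs and $d\in\mathbb R^n_+$ the maximal deviations. We identify binary vectors with subsets of the *items* $[n]=\{1,\dots,n\}$ and write $\alpha^+=\max\{\alpha,0\}$. Let $z_1(x)\ge z_2(x)\ge\dots$ be the numbers $d_ix_i$ in non-increasing order, followed by zeros, and let
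$$T_k(x)=z_1(x)+\dots+z_k(x).$$
For a finite set $K$ of budgets with maximum $\bar\Gamma$ and a function $f\colon K\to\mathbb R$, the globalized Γ-robust counterpart (Bärmann et al., 2019, Theorem 3.2) is
$$\min_{x\in X}\ \operatorname{grob}(x)=c^Tx+h_f(x),\qquad h_f(x)=\max_{k\in K}\{T_k(x)-f(k)\}.\tag{1}$$

### 2.1 The Convex Envelope of an Uncertainty Reserve

Since $T_k(x)$ is non-decreasing in $k$, the function $h_f$ does not change if $f$ is replaced by
$$k\mapsto\min\{f(l)\mid l\in K,\ l\ge k\},\qquad k=0,\dots,\bar\Gamma.$$
From now on, a *reserve* is therefore a non-decreasing function $f\colon\{0,\dots,\bar\Gamma\}\to\mathbb R$. It is *convex* if the increments $\Delta_kf=f(k)-f(k-1)$ are non-decreasing. The replacement above turns any convex function on an integer interval into a convex reserve. For a convex reserve with $\bar\Gamma\ge1$, we put
$$t(f)=\max\{k\mid\Delta_kf=\Delta_1f\}.$$

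Let $\check f$ be the largest convex function on $\{0,\dots,\bar\Gamma\}$ with $\check f\le f$. It is again a reserve. We call $k$ a *contact point* if $f(k)=\check f(k)$, which always holds for $0$ and $\bar\Gamma$. A *gap* is a pair $(a,b)$ of consecutive contact points with $b-a\ge2$. On $[a,b]$, the envelope is linear with slope $s=(f(b)-f(a))/(b-a)$. Hence
$$\eta(k):=f(k)-f(a)-s(k-a)\ \ge\ 0\qquad(k=0,\dots,\bar\Gamma),\tag{2}$$
with $\eta(a)=\eta(b)=0$ and $\eta(k)>0$ for $a<k<b$. Moreover, $s>0$, because $f(b)\ge f(a+1)>f(a)$.

The *depth* and the *width* of a non-convex reserve are
$$\rho(f)=\max\{k\mid f(k)>\check f(k)\},\qquad \omega(f)=\max\{b-a-1\mid (a,b)\text{ is a gap}\}.$$
For convex reserves, both are defined as $0$. The last gap ends at $b=\rho(f)+1$.

### 2.2 Counting Nominal Problems

A *nominal oracle* for $X$ receives any $w\in\mathbb R^n$ and returns some minimizer of $w^Tx$ over $X$. We consider deterministic algorithms that know $n$, $f$, $c$ and $d$, but access $X$ only through such an oracle. Let $N_f(n)$ be the least number of calls with which an algorithm can find an optimal solution of (1) for all $c$, $d$, $X$ and all nominal oracles. Our main result is the following.

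**Theorem 2.1.** *Let $f$ be a reserve and $n\ge\bar\Gamma\ge1$.*

*(a) If $f$ is convex, then*
$$N_f(n)=\left\lceil\frac{n-t(f)}2\right\rceil+1.$$

*(b) If $f$ is not convex, let $\rho=\rho(f)$ and $\kappa_\rho=\dfrac{\rho^\rho}{2\,\rho!\,(\rho+1)^{\rho+1}}$. Then*
$$\kappa_\rho\prod_{j=0}^{\rho}(n+1-j)\ \le\ N_f(n)\ \le\ \kappa_\rho\,n^{\rho+1}+\frac32\sum_{j=0}^{\rho}\binom nj.$$

*The upper bounds are attained by non-adaptive algorithms that only use cost vectors $w$ with $c\le w\le c+d$.*

The product in (b) is at least $(1-\rho^2/n)n^{\rho+1}$, the sum is at most $(\rho+1)n^\rho/\rho!$, and $\kappa_\rho\ge1/(2e(\rho+1)!)$. Therefore
$$N_f(n)=\bigl(1+O(\rho^2/n)\bigr)\kappa_\rho n^{\rho+1}$$
with an absolute implied constant. For depths 1 and 2, the leading terms are $n^2/8$ and $n^3/27$.

As an example, take a quadratic reserve with a fixed charge: $f(0)=0$ and $f(k)=q^2+k^2$ for $k\ge1$, with an integer $2\le q\le\bar\Gamma$. Its only gap is $(0,q)$. The leading term is thus $\kappa_{q-1}n^q$, regardless of $\bar\Gamma$.

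Both upper bounds come from writing $h_f$ as a minimum of affine functions. A *majorant* of $h_f$ is a function $\ell(y)=\alpha+v^Ty$ with $0\le v\le d$ and $\ell\ge h_f$ on $\{0,1\}^n$. It is *tight* at $x$ if $\ell(x)=h_f(x)$. A *cover* is a set of majorants that contains a tight one for every $x\in\{0,1\}^n$.

**Lemma 2.2.** *Let $\mathcal L$ be a cover of $h_f$. For each $\ell\in\mathcal L$, let $x^\ell$ minimize $c^Tx+\ell(x)$ over $X$. Then the point $x^\ell$ with the smallest value of $\operatorname{grob}$ is optimal for (1).*

*Proof.* Let $\ell$ be tight at an optimal solution $x^*$. Then
$$\operatorname{grob}(x^\ell)\le c^Tx^\ell+\ell(x^\ell)\le c^Tx^*+\ell(x^*)=\operatorname{grob}(x^*).\qquad\square$$

All covers below are explicit and do not depend on $c$ or $X$. For rational data, they can be computed in time polynomial in the input length and the stated bound on their size.

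## 3 Convex Uncertainty Reserves

### 3.1 A Parametrization by a Single Threshold

Bärmann et al. (2019) enumerate the values of $\bar\Gamma$ dual variables. We show that one variable is enough. For $\theta\ge0$, let
$$f^*(\theta)=\max_k\{k\theta-f(k)\},\qquad \ell_\theta(y)=f^*(\theta)+\sum_{i=1}^n(d_i-\theta)^+y_i.$$
Since $T_k(y)\le k\theta+\sum_i(d_i-\theta)^+y_i$ for all $k$, each $\ell_\theta$ is a majorant of $h_f$. To select the thresholds, we treat the increments of $f$ like deviations of additional items that belong to every solution.

**Theorem 3.1.** *Let $f$ be a convex reserve with $\bar\Gamma\ge1$, let $t=t(f)$ and $n\ge0$. Then $h_f$ has a cover consisting of at most $\lceil(n-t)^+/2\rceil+1$ functions $\ell_\theta$.*

*Proof.* Sort the $M=n+\bar\Gamma-t$ numbers
$$\max\{d_i,\Delta_1f\}\quad(i\in[n]),\qquad \Delta_kf\quad(t<k\le\bar\Gamma)$$
into a list $e_1\ge\dots\ge e_M$, and put $e_j=\Delta_1f$ for all $j>M$. Let
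$$\Theta=\{e_{\bar\Gamma+1},\,e_{\bar\Gamma+3},\,e_{\bar\Gamma+5},\dots\}.$$
Exactly $\lceil(n-t)^+/2\rceil$ of these indices are at most $M$, and all others give the same value. So $|\Theta|$ satisfies the claimed bound.

Fix $x\in\{0,1\}^n$. Mark all positions of the infinite list except those that belong to items outside $x$. Let $p<q$ be the $\bar\Gamma$-th and the $(\bar\Gamma+1)$-th marked position. As $p\ge\bar\Gamma$, the interval $[p,q]$ contains one of the indices that define $\Theta$. Let $\theta\ge\Delta_1f$ be the corresponding value. Then at most $\bar\Gamma$ marked entries exceed $\theta$, and at least $\bar\Gamma$ marked entries are at least $\theta$. Define
$$\begin{aligned}A_1&=|\{i\in x\mid d_i>\theta\}|,&A_2&=|\{i\in x\mid d_i\ge\theta\}|,\\ B_1&=|\{k\mid\Delta_kf<\theta\}|,&B_2&=|\{k\mid\Delta_kf\le\theta\}|.\end{aligned}$$
The first count reads $A_1+(\bar\Gamma-B_2)\le\bar\Gamma$, so $A_1\le B_2$. If $\theta>\Delta_1f$, the second count reads $A_2+(\bar\Gamma-B_1)\ge\bar\Gamma$, so $B_1\le A_2$. If $\theta=\Delta_1f$, the same inequality holds because $B_1=0$.

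Consequently, there is an integer $k\in[A_1,A_2]\cap[B_1,B_2]$. From $k\in[A_1,A_2]$, we get $T_k(x)=k\theta+\sum_i(d_i-\theta)^+x_i$. From $k\in[B_1,B_2]$ and convexity, we get $f^*(\theta)=k\theta-f(k)$. Hence $\ell_\theta(x)=T_k(x)-f(k)\le h_f(x)$, and $\ell_\theta$ is tight at $x$. □

With Lemma 2.2, this proves the upper bound in Theorem 2.1(a). For $f=0$, we have $t=\bar\Gamma$ and recover the bound of Lee and Kwon (2014). Since $t\ge1$, the cover never has more than $\lfloor n/2\rfloor+1$ elements.

### 3.2 A Reformulation of Linear Size

The single threshold also shortens the mixed-integer model.

**Corollary 3.2.** *For a convex reserve $f$ with $\bar\Gamma\ge1$ and any $X\subseteq\mathbb R^n_+$, Problem (1) is equivalent to*
$$\begin{aligned}\min\quad&c^Tx+u+\sum_{i=1}^nv_i\\ \text{s.t.}\quad&u\ge k\theta-f(k)&&(\forall k=0,\dots,\bar\Gamma)\\ &v_i\ge d_ix_i-\theta&&(\forall i=1,\dots,n)\\ &\theta\ge0,\quad v\ge0,\quad x\in X.\end{aligned}$$

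*Proof.* Fix $x$ and apply Theorem 3.1 to the deviations $d_ix_i$ at the all-ones vector. This gives $h_f(x)=\min_{\theta\ge0}\{f^*(\theta)+\sum_i(d_ix_i-\theta)^+\}$. □

Apart from sign conditions, this model adds $n+\bar\Gamma+1$ constraints, compared with $n\bar\Gamma$ in Theorem 3.4 of Bärmann et al. (2019).

## 4 Arbitrary Uncertainty Reserves

For a reserve of depth $\rho\ge1$, we enumerate the $\rho-1$ items of a solution that have the largest deviations. What remains is a problem whose reserve fails to be convex in at most one point.

### 4.1 Fixing the Largest Deviations

For $S\subseteq[n]$ with $j=|S|\le\bar\Gamma$, define the *residual reserve* $f_S$ by
$$f_S(0)=\min_{0\le k\le j}\{f(k)+T_j(S)-T_k(S)\},\qquad f_S(l)=f(j+l)\quad(1\le l\le\bar\Gamma-j).$$
It is non-decreasing because $f_S(0)\le f(j)$.

**Lemma 4.1.** *Let $S,Q\subseteq[n]$ be disjoint, with $|S|\le\bar\Gamma$ and $d_i\ge d_{i'}$ for all $i\in S$, $i'\in Q$. Suppose that $h_{f_S}$ has a cover of size $m$ on the item set $Q$. Then there are at most $m$ majorants of $h_f$ such that, for every $x$ with $S\subseteq x\subseteq S\cup Q$, one of them is tight at $x$.*

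*Proof.* Let $j=|S|$. For $S\subseteq x\subseteq S\cup Q$, splitting the maximum in (1) into $k\le j$ and $k>j$ gives
$$h_f(x)=T_j(S)+h_{f_S}(x\cap Q).$$
Adding an item $i$ to any set increases $h_f$ by an amount in $[0,d_i]$. So every $y\subseteq[n]$ satisfies
$$h_f(y)\le\sum_{i\notin S\cup Q}d_iy_i+h_f\bigl(S\cup(y\cap Q)\bigr).$$
For each $\ell$ in the given cover, the function
$$y\mapsto\sum_{i\notin S\cup Q}d_iy_i+T_j(S)+\ell(y\cap Q)$$
is therefore a majorant of $h_f$. It is tight at a point $x$ as above whenever $\ell$ is tight at $x\cap Q$. □

We will also use a *truncation rule*. If $d_i\le\Delta_l\varphi$ for all items $i$ under consideration and all $l>r$, then restricting the reserve $\varphi$ to $\{0,\dots,r\}$ leaves $h_\varphi$ unchanged. Indeed, $T_l-\varphi(l)$ is then non-increasing for $l\ge r$.

**Lemma 4.2.** *Let $\varphi$ be a reserve whose domain contains $2$, and let $\sigma=(\varphi(2)-\varphi(0))/2$. Assume that*
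$$\max\{\sigma,\Delta_2\varphi\}\le\Delta_3\varphi\le\Delta_4\varphi\le\cdots,\tag{3}$$
*which is vacuous if the domain is $\{0,1,2\}$. Suppose that there are $p$ items with $d_i>\sigma$ and $q$ items with $d_i\le\sigma$. Then $h_\varphi$ has a cover of size at most*
$$\tfrac12pq+\tfrac32(p+q)+1.$$

*Proof.* If $\Delta_1\varphi\le\Delta_2\varphi$, then $\varphi$ is convex and Theorem 3.1 applies.

Otherwise, let $\psi$ arise from $\varphi$ by lowering the value at $1$ to $\varphi(0)+\sigma$. By (3), $\psi$ is a convex reserve, and $h_\psi\ge h_\varphi$. Theorem 3.1 gives at most $(p+q)/2+1$ majorants of $h_\varphi$ that include a tight one for every $x$ with $h_\psi(x)=h_\varphi(x)$.

At any other point $x$, the index $k=1$ is the unique maximizer of $T_k(x)-\psi(k)$. Comparison with $k=0$ and $k=2$ gives $z_1(x)>\sigma>z_2(x)$. Thus $x$ consists of one item $i$ with $d_i>\sigma$ and a subset of $Q=\{i'\mid d_{i'}\le\sigma\}$.

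For each of the $p$ choices of $i$, we have $\Delta_l\varphi_{\{i\}}=\Delta_{l+1}\varphi\ge\sigma$ for $l\ge2$. On $Q$, we may therefore truncate $\varphi_{\{i\}}$ to $\{0,1\}$, where it is trivially convex. By Theorem 3.1 and Lemma 4.1, at most $q/2+1$ majorants take care of all points belonging to $i$. The total is at most $(p+q)/2+1+p(q/2+1)$, which implies the claim. □

### 4.2 The Size of the Enumeration

We have to add up the products $pq$ over all enumerated sets $S$, and the threshold $\sigma$ depends on $S$. It does so monotonically, and the next lemma shows that a monotone threshold obeys the same bound as a constant one. This step yields the sharp constant.

**Lemma 4.3.** *Let $\rho\ge1$ and $d_1\ge\dots\ge d_n\ge0$, and let $\sigma\colon\mathbb R_+^{\rho-1}\to\mathbb R$ be non-increasing in each argument. Then the number of tuples $i_1<\dots<i_{\rho+1}$ in $[n]$ with*
$$d_{i_\rho}>\sigma(d_{i_1},\dots,d_{i_{\rho-1}})\ge d_{i_{\rho+1}}$$
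*is at most $2\kappa_\rho n^{\rho+1}$.*

*Proof.* We may assume $n\ge1$. Put $D(u)=d_{\lceil nu\rceil}$ for $u\in(0,1]$. Let $R$ be the set of all points $0<u_1<\dots<u_{\rho+1}\le1$ with
$$D(u_\rho)>\sigma\bigl(D(u_1),\dots,D(u_{\rho-1})\bigr)\ge D(u_{\rho+1}).$$
The tuples in question give disjoint cubes of side $1/n$ inside $R$. It thus suffices to show $\operatorname{vol}R\le2\kappa_\rho$.

Substitute $u_\rho=r$, $u_{\rho+1}=r'$ and $u_j=rv_j$ for $j<\rho$. The Jacobian is $r^{\rho-1}$, and $v$ ranges over the simplex $0<v_1<\dots<v_{\rho-1}<1$ of volume $1/(\rho-1)!$. For $\rho=1$, there is no variable $v$ and this factor equals $1$.

For fixed $v$, the function
$$g(r)=\sigma\bigl(D(rv_1),\dots,D(rv_{\rho-1})\bigr)$$
is non-decreasing, while $D$ is non-increasing. Hence $I=\{r\in(0,1]\mid D(r)>g(r)\}$ is an initial interval of $(0,1]$, say of length $\lambda$. A point of $R$ has $r\in I$. It also has $r'\notin I$, because $D(r')\le g(r)\le g(r')$. The integral over $(r,r')$ is therefore at most
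$$(1-\lambda)\int_0^\lambda r^{\rho-1}\,dr=\frac{\lambda^\rho(1-\lambda)}\rho\le\frac1\rho\cdot\frac{\rho^\rho}{(\rho+1)^{\rho+1}}.$$
Integration over $v$ gives $\operatorname{vol}R\le2\kappa_\rho$. □

We can now assemble the cover.

**Theorem 4.4.** *If $f$ has depth $\rho\ge1$, then, for every $n$ and $d$, the function $h_f$ has a cover of size at most*
$$\kappa_\rho n^{\rho+1}+\frac32\sum_{j=0}^\rho\binom nj.$$

*Proof.* Order the items such that $d_1\ge\dots\ge d_n$. For each $x$ with fewer than $\rho-1$ items, we use the majorant $y\mapsto h_f(x)+\sum_{i\notin x}d_iy_i$, which is tight at $x$.

Every other $x$ satisfies $S\subseteq x\subseteq S\cup Q_S$, where $S$ consists of its first $\rho-1$ items and $Q_S=\{i\in[n]\mid i>\max S\}$, with $\max\emptyset=0$. By Lemma 4.1, it remains to cover $h_\varphi$ on $Q_S$ for $\varphi=f_S$ and each set $S$ of size $\rho-1$.

Let $s$ be the slope of the last gap, which ends at $\rho+1$. By (2), and since $f=\check f$ from $\rho+1$ on,
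$$\Delta_2\varphi=\Delta_{\rho+1}f<s\le\Delta_3\varphi\le\Delta_4\varphi\le\cdots.\tag{4}$$
With $z_j=z_j(S)$, the threshold of Lemma 4.2 is
$$\sigma(z_1,\dots,z_{\rho-1})=\frac12\max_{0\le k\le\rho-1}\Bigl\{f(\rho+1)-f(k)-\sum_{j=k+1}^{\rho-1}z_j\Bigr\}.\tag{5}$$
We verify Condition (3) in two cases.

*Case 1: All deviations in $S$ are at least $s$.* This includes $S=\emptyset$. By (2), we have $f(\rho+1)-f(k)\le s(\rho+1-k)$. So (5) gives $\sigma\le s$, and (3) follows from (4).

*Case 2: Some deviation in $S$ is smaller than $s$.* Then so are all deviations in $Q_S$. By (4), we may truncate $\varphi$ to $\{0,1,2\}$. This preserves $\sigma$ and makes (3) vacuous.

Lemma 4.2 thus applies for every $S$. Let $p_S$ and $q_S$ be the corresponding numbers of items of $Q_S$. The function in (5) is non-increasing in each argument, and $\sum_Sp_Sq_S$ counts exactly the tuples of Lemma 4.3. Furthermore, $\sum_S(p_S+q_S)=\sum_S|Q_S|=\binom n\rho$. The total number of majorants is at most
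$$\sum_{j=0}^{\rho-2}\binom nj+\kappa_\rho n^{\rho+1}+\frac32\binom n\rho+\binom n{\rho-1},$$
which proves the claim. □

Together with Lemma 2.2, this gives the upper bound in Theorem 2.1(b).

## 5 Matching Lower Bounds

We construct many good solutions such that no cost vector can reveal two of them.

**Lemma 5.1.** *Fix $f$, $c$, $d$ and $\tau\in\mathbb R$ such that $Y=\{y\in\{0,1\}^n\mid\operatorname{grob}(y)>\tau\}$ is non-empty. Let $Z\subseteq\{0,1\}^n\setminus Y$. Suppose that for all distinct $x,x'\in Z$, there are $y,y'\in Y$ with $x+x'=y+y'$. Then $N_f(n)\ge|Z|$.*

*Proof.* Say that $w$ *exposes* $x\in Z$ if $w^Tx<\min_{y\in Y}w^Ty$. The identity $x+x'=y+y'$ shows that no $w$ exposes two points of $Z$.

Run a correct algorithm on $X=Y$ with any fixed nominal oracle. If it makes fewer than $|Z|$ calls, some $x\in Z$ is never exposed. Define an oracle for $Y\cup\{x\}$ that returns $x$ when $x$ is exposed and otherwise answers like the oracle for $Y$. This is a valid nominal oracle. The algorithm receives the same answers as before and again returns a point of $Y$. But $x$ is the unique optimum in $Y\cup\{x\}$, a contradiction. □

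### 5.1 Convex Reserves

**Theorem 5.2.** *If $f$ is convex and $n\ge\bar\Gamma\ge1$, then $N_f(n)\ge\lceil(n-t(f))/2\rceil+1$.*

*Proof.* Let $t=t(f)$, $s=\Delta_1f$ and $r=\lceil(n-t)/2\rceil=\lfloor(n-t+1)/2\rfloor$. One call is always needed, since $X$ may be any singleton. So assume $r\ge1$. Choose $\varepsilon>0$, with $s+\varepsilon\le\Delta_{t+1}f$ if $t<\bar\Gamma$, and numbers $0<\delta_1<\dots<\delta_r<1$.

Take a set $S$ of $t-1$ items with deviation $s+\varepsilon$ and cost $0$. For $j=1,\dots,r$, take a pair $P_j$ of further items, each with deviation $s+\varepsilon\delta_j$ and cost $-\varepsilon\delta_j/2$. A leftover item, if any, has zero data and is not used. Put $P_0=\emptyset$ and $\delta_0=0$.

Let $y$ consist of $S$ and some items from the pairs. Let $\delta(y)$ be the largest $\delta_j$ with $y\cap P_j\ne\emptyset$, or $0$ if there is none. As $z_k(y)-\Delta_kf$ is non-increasing in $k$,
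$$h_f(y)=-f(0)+\sum_{k=1}^{\bar\Gamma}(z_k(y)-\Delta_kf)^+=\tau+\varepsilon\delta(y),\qquad\tau:=-f(0)+(t-1)\varepsilon.$$
The $r+1$ points $S\cup P_j$ therefore have objective value $\tau$.

For $j<l$, redistribute the items of $S\cup P_j$ and $S\cup P_l$ into two sets. Each receives $S$, one item of $P_l$ and, if $j\ge1$, one item of $P_j$. Both sets have value $\tau+\varepsilon(\delta_l-\delta_j)/2>\tau$. Lemma 5.1 completes the proof. □

### 5.2 Non-Convex Reserves

When the deviations are close to the slope of a gap, the adversary never stops inside that gap. To make this precise, fix a gap $(a,b)$, with $s$ and $\eta$ as in (2), and put
$$L=b-a,\qquad\varepsilon=\frac1L\min\{s,\eta(a+1),\dots,\eta(b-1)\}>0,\qquad C=a(s+\varepsilon)-f(a).\tag{6}$$

**Lemma 5.3.** *Suppose that $z_j(y)\le s+\varepsilon$ for all $j$, with equality for $j\le a$. Let $U(y)=\sum_{j=a+1}^b(z_j(y)-s)/\varepsilon$. Then*
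$$h_f(y)\ge C+\varepsilon\,U(y)^+,$$
*with equality if $z_{b+1}(y)\le s$.*

*Proof.* By the definition of $\eta$,
$$T_k(y)-f(k)-C=\sum_{j=1}^k(z_j(y)-s)-a\varepsilon-\eta(k).$$
For $k\le a$, this is at most $0$, with equality for $k=a$. For $a<k<b$, it is at most $(k-a)\varepsilon-L\varepsilon<0$. For $k=b$, it equals $\varepsilon U(y)$. If $z_{b+1}(y)\le s$, it is at most $\varepsilon U(y)$ for all $k>b$. □

**Theorem 5.4.** *If $f$ has depth $\rho\ge1$ and $n\ge\rho$, then*
$$N_f(n)\ge\kappa_\rho\prod_{j=0}^\rho(n+1-j).$$

*Proof.* We use (6) for the last gap, so that $b=\rho+1$ and $a\le\rho-1$. Let $\rho\le m\le n$ and $r=\lfloor(n-m)/2\rfloor$, and choose $0=\delta_0<\delta_1<\dots<\delta_r<1$. The instance has

- $m$ *high* items with deviation $s+\varepsilon$ and cost $-\varepsilon$;
- for $j=1,\dots,r$, a pair $P_j$ of *low* items, each with deviation $s-\varepsilon(L-1-\delta_j)\in(0,s)$ and cost $-\varepsilon\delta_j/2$.

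We treat a leftover item and define $P_0$ and $\delta(y)$ as in the proof of Theorem 5.2. Put $\tau=C-\varepsilon\rho$.

Consider a set $y$ of $p$ high items and at most two low items. The low items have total cost greater than $-\varepsilon$. Lemma 5.3 yields the following.

1. If $p=\rho-1$, then $h_f(y)\ge C$. Hence $\operatorname{grob}(y)>C-\varepsilon(\rho-1)-\varepsilon=\tau$.
2. If $p=\rho+1$, then $U(y)=L\ge2$. Hence $\operatorname{grob}(y)>C+2\varepsilon-\varepsilon(\rho+1)-\varepsilon=\tau$.
3. If $p=\rho$, then $z_{b+1}(y)\le s$. We have $U(y)=\delta(y)$ if $y$ contains a low item, and $U(y)=L-1-s/\varepsilon<0$ otherwise. Hence $h_f(y)=C+\varepsilon\delta(y)$.

By the first statement, the set $Y$ of Lemma 5.1 is non-empty. Let $Z$ consist of all sets $S\cup P_j$, where $S$ is a set of $\rho$ high items and $0\le j\le r$. By the third statement, they all have value $\tau$.

Take distinct points $S\cup P_j$ and $S'\cup P_l$ of $Z$. If $S\ne S'$, move an item of $S'\setminus S$ from the second point to the first. By the first two statements, both resulting points lie in $Y$. If $S=S'$ and $j<l$, split the pairs as in the proof of Theorem 5.2. By the third statement, both resulting points have value $\tau+\varepsilon(\delta_l-\delta_j)/2>\tau$. In either case, the sum of the two vectors is preserved. Lemma 5.1 gives
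$$N_f(n)\ge\binom m\rho(r+1)\ge\frac12\binom m\rho(n+1-m).$$

The right-hand side vanishes for $0\le m<\rho$ and for $m=n+1$, so it is a lower bound for all $0\le m\le n+1$. We average it over a binomially distributed $m$ with $n+1$ trials and success probability $\lambda=\rho/(\rho+1)$. The expression $\binom m\rho(n+1-m)$ counts the ways to select $\rho$ successes and one failure. Its expectation is therefore
$$\frac{\lambda^\rho(1-\lambda)}{\rho!}\prod_{j=0}^\rho(n+1-j)=2\kappa_\rho\prod_{j=0}^\rho(n+1-j).\qquad\square$$

This completes the proof of Theorem 2.1.

**Remark 5.5.** For every fixed reserve with $\bar\Gamma\ge1$, the number $N_f(n)$ tends to infinity with $n$. The count $(2\bar\Gamma+1)^{\bar\Gamma}$ in Theorem 3.7 of Bärmann et al. (2019) therefore cannot hold as a bound on oracle calls. For $\bar\Gamma=1$ and $n=6$, it gives three calls, whereas four are needed. The candidate sets in their Theorem 3.6 are built from the $\bar\Gamma$ largest deviations *within a given solution*, and these are not known in advance. Enumerating them introduces a dependence on $n$, with an exponent that grows with $\bar\Gamma$. Their conclusion of fixed-parameter tractability for convex reserves is nevertheless true, since Theorem 3.1 gives polynomial solvability.

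**Remark 5.6.** Our hard instances have costs $c\le0$. To obtain non-negative costs, set the cost of item $i$ to zero and add an item with cost $-c_i$ and deviation $0$ that is chosen exactly when $i$ is not. The objective changes by a constant, and one oracle call for the new set is simulated by one call for the old set. The lower bounds for $n$ variables thus hold for non-negative costs with $2n$ variables. In particular, the exponent $\rho+1$ is unaffected.

## 6 Explicitly Given Nominal Problems

An algorithm that sees a description of $X$ is not subject to the bounds of Section 5. We now show that the depth still governs tractability across all nominal problems. For shortest paths and spanning trees, the width takes over this role.

In this section, all data are rational and $f$ is part of the input as a table of values. We restrict $f$ to a class $\mathcal F$ of reserves. Hardness refers to the decision version of (1) with parameter $\bar\Gamma$. We use that deciding whether a graph has a clique of size $k$ is W[1]-hard with parameter $k$ (Downey and Fellows, 1995).

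### 6.1 General 0/1-Problems

**Theorem 6.1.** *If $\rho$ is bounded on $\mathcal F$, then (1) is polynomially solvable for every nominal problem that is polynomially solvable for all costs in $[c,c+d]$. If $\mathcal F$ is recursively enumerable and $\rho$ is unbounded on $\mathcal F$, then (1) is W[1]-hard for some nominal problem that is polynomially solvable for all cost vectors.*

*Proof.* The first statement follows from Lemma 2.2 and Theorems 3.1 and 4.4.

For the second, a nominal instance consists of a graph on $[n]$ and an integer $1\le r\le n$. The feasible solutions are all vertex sets of size $r-1$ or $r+1$, together with the cliques of size $r$. The cheapest set of size $r\pm1$ is found by sorting. If a set of size $r$ is strictly cheaper than all of these, then its items have negative cost and all other items have positive cost. Only one such set has to be tested for being a clique, so the nominal problem is polynomially solvable.

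Given a clique instance with parameter $k\ge1$ and at least $k$ vertices, enumerate $\mathcal F$ until a reserve $f$ of depth $\rho\ge k$ appears. This reserve depends computably on $k$ alone. Add $\rho-k$ vertices adjacent to all other vertices, put $r=\rho$, and make every vertex a high item as in the proof of Theorem 5.4. Sets of size $\rho$ have value $\tau$, and sets of size $\rho\pm1$ have a larger value. Hence the optimum is at most $\tau$ if and only if the original graph has a clique of size $k$. □

### 6.2 Shortest Paths and Minimum Spanning Trees

In the following, graphs may have parallel edges, and nominal costs are non-negative.

**Theorem 6.2.** *For the shortest-path and the minimum-spanning-tree problem, (1) can be solved in time $(n+1)^{\omega(f)+1}$ times a fixed polynomial in the input length. If $\mathcal F$ is recursively enumerable and $\omega$ is unbounded on $\mathcal F$, then (1) is W[1]-hard for both problems.*

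*Proof.* *The algorithm.* Order the items such that $d_1\ge\dots\ge d_n$, and let $x$ be optimal. A cover of $h_{\check f}$ consists of majorants of $h_f$. If $h_f(x)=h_{\check f}(x)$, the nominal problems from Theorem 3.1 for $\check f$ therefore produce an optimum, by the argument of Lemma 2.2.

Otherwise, no maximizer of $T_k(x)-\check f(k)$ is a contact point. Let $(a,b)$ be a gap that contains a maximizer, and let $s$ be its slope. Comparison with $k=a$ and $k=b$ gives $z_{a+1}(x)>s>z_b(x)$.

Let $W$ consist of the items of $x$ in positions $a+1,\dots,b$, as far as they exist. Then $1\le|W|\le b-a$ and $\theta:=d_{\min W}>s$. Put
$$H=\{i\mid i<\min W\},\qquad Q=\begin{cases}\{i>\max W\mid d_i\le s\},&\text{if }|W|=b-a,\\ \emptyset,&\text{otherwise,}\end{cases}$$
and consider the problem
$$\min\Bigl\{c^Ty+\sum_{i\in H}(d_i-\theta)y_i\ \Bigm|\ y\in X,\ y\subseteq H\cup W\cup Q,\ |y\cap H|\le a\Bigr\}.\tag{7}$$
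The point $x$ is feasible for (7). We claim that every feasible $y$ satisfies
$$h_f(y)\le\sum_{i\in H}(d_i-\theta)y_i+\max_{a\le k\le b}\{a\theta+T_{k-a}(W)-f(k)\}.\tag{8}$$

Lowering all deviations in $H$ to $\theta$ decreases $h_f(y)$ by at most the sum in (8). Afterwards, the sorted deviations of $y$ are bounded termwise by the non-increasing sequence
$$\zeta_j=\theta\quad(j\le a),\qquad\zeta_j=z_{j-a}(W)\quad(a<j\le b),\qquad\zeta_j=\min\{s,\zeta_b\}\quad(j>b).$$
By (2) and $\theta>s$, the value $\zeta_1+\dots+\zeta_k-f(k)$ for $k<a$ is at most its value at $a$. By (2) and $\zeta_j\le s$ for $j>b$, its value for $k>b$ is at most its value at $b$. This proves (8).

For $y=x$, equality holds in (8), because
$$T_k(x)=\sum_{i\in H}(d_i-\theta)x_i+a\theta+T_{k-a}(W)\qquad(a\le k\le b).$$
Every optimum of (7) is therefore optimal for (1).

The algorithm solves the nominal problems for $\check f$. It also solves (7) for each gap and each set $W$ with $1\le|W|\le b-a$ and $d_{\min W}>s$, skipping infeasible cases, and returns the best solution found. There are at most $\bar\Gamma(n+1)^{\omega(f)+1}$ such choices. For paths, (7) is a shortest-path problem in $a+1$ layered copies of a subgraph, where arcs of $H$ lead to the next layer. Cycles can be deleted because the costs are non-negative. For trees, (7) is a weighted intersection of the graphic matroid with a partition matroid, which is polynomially solvable (Schrijver, 2003, Chapter 41).

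*Hardness.* We use the following problem: given $q$ lists of integers, can one number be chosen from each list such that the sum is zero? It is W[1]-hard in $q$ by a standard reduction (cf. Abboud et al., 2014), which we recall. For a clique instance with parameter $k$ on the vertex set $[m]$, use vectors with coordinates $(i,j)$ for $i\ne j$ in $[k]$. For each $i$, form a list with one vector per vertex $v$, having entry $v$ in all coordinates $(i,j)$. For each $i<j$, form a list with one vector per ordered pair $(u,v)$ of adjacent vertices, having entries $-u$ in $(i,j)$ and $-v$ in $(j,i)$. All other entries are zero. A zero-sum choice exists exactly if there is a clique of size $k$. Each coordinate of a sum has absolute value less than $m$, so the vectors may be encoded as integers in base $m$.

Given $q$ lists, enumerate $\mathcal F$ until a reserve with a gap $(a,b)$ of length $L=b-a\ge q$ appears, and use the notation (6). Add lists $\{0\}$ until there are $L$ lists, and divide all numbers by a common factor so that they lie in $[-1,1]$.

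Connect $b$ bundles of parallel edges in series. The first $a$ bundles are single edges with deviation $s+\varepsilon$ and cost $0$. Each remaining bundle represents one list. For each number $u$ in that list, it has an edge with deviation $s+\varepsilon u\ge0$ and cost $\varepsilon(1-u)/2\ge0$.

Both the end-to-end paths and the spanning trees are the sets $y$ with exactly one edge per bundle. If $U$ is the sum of the chosen numbers, Lemma 5.3 gives
$$\operatorname{grob}(y)=C+\varepsilon U^++\frac\varepsilon2(L-U)=C+\frac{\varepsilon L}2+\frac\varepsilon2|U|.$$
The optimum is at most $C+\varepsilon L/2$ if and only if a zero-sum choice exists. □

Unless FPT = W[1], bounded depth and bounded width are thus the exact conditions for polynomial solvability in the two settings, for recursively enumerable classes of reserves.

The two conditions can be far apart. Take $f(k)=k^2$ on the budget set $K=\{0,2,4,\dots,\bar\Gamma\}$ with even $\bar\Gamma\ge2$. After normalization, the width is $1$ and the depth is $\bar\Gamma-1$. For fixed $\bar\Gamma$, a general oracle algorithm needs $\Theta(n^{\bar\Gamma})$ calls. Shortest paths and spanning trees remain polynomially solvable even if $\bar\Gamma$ is part of the input.

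## 7 Conclusions

For binary problems and reserves that depend only on the number of deviations, we have determined the worst-case number of nominal problems needed for globalized Γ-robustness. The result is exact for convex reserves and asymptotically sharp, including the constant, for all others. A convex reserve never requires more than $\lfloor n/2\rfloor+1$ nominal problems. For a non-convex reserve, the leading term depends only on the last point at which it exceeds its convex envelope.

For modelling, this means that irregularities among small budgets, such as a moderate fixed charge, keep the number of nominal problems polynomial. A single non-convexity at a large budget raises the exponent accordingly. For shortest paths and spanning trees, this increase can be avoided if all gaps are short. We have not determined the lower-order terms of $N_f(n)$ for non-convex reserves, nor the tractable classes of reserves for other specific problems such as minimum cuts.
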